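# One Gödel Numbering Dominates All Kolmogorov Numberings for Minimal Identification in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether the minimal programs of a class of recursive functions can be identified in the limit depends on the programming system. We ask when one system can serve many classes at once. We show that a family of classes is minimally identifiable in a common Gödel numbering if and only if its members are identifiable by nearly minimal programs with a common recursive size bound.

In particular, a single Gödel numbering permits minimal identification of every class that is minimally identifiable in some Kolmogorov numbering. For any recursive, nondecreasing, unbounded $g$, it can be chosen to lengthen the $n$-bit programs of a given Kolmogorov numbering by at most $g(n)+2$ bits. A constant does not suffice: above every Kolmogorov numbering there are two Kolmogorov numberings with no Kolmogorov upper bound and no least Gödel upper bound. For finite identification and co-learning, a common Gödel numbering can fail to exist already for two classes.

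## 1 Introduction

A learning machine reads the values $f(0),f(1),\ldots$ of a recursive function and conjectures programs. It **Ex**-identifies $f$ if its conjectures converge to a program for $f$ [Gol67, CS83]. Freivalds [Fre75] added a strict form of Occam's razor: the final conjecture must be the least program for $f$ in a given numbering $\psi$. The classes learnable in this way form $\mathbf{Min}_\psi\mathbf{Ex}$. Freivalds and Chen [Fre75, Che82] also studied *nearly minimal* identification, where the final program need only be within a recursive function of the minimal size.

Nearly minimal identification is the same in all Gödel numberings, but minimal identification is not. In some Gödel numberings only finite classes are minimally identifiable [Fre75]. This suggested restricting attention to Kolmogorov numberings, the optimal Gödel numberings of [Sch74], into which every numbering translates with a constant increase in program length. Each of them admits an infinite minimally identifiable class [Fre91], and one infinite class works for all of them [Jai95].

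Freivalds and Jain [FJ95] proved that finite identification, co-learning and limit identification of minimal programs are distinct in every Kolmogorov numbering. They also found a class that is minimally identifiable in a Gödel numbering but in no Kolmogorov numbering. So the systems with the shortest programs need not be the best systems for learning shortest programs.

Which system should one use, then? The numberings in such results are tailored to one class, and a numbering tailored to one class may be useless for another. We ask whether this conflict can be avoided. Write $\psi\preceq\theta$ if $\mathbf{Min}_\psi\mathbf{Ex}\subseteq\mathbf{Min}_\theta\mathbf{Ex}$. Our results are as follows.

1. A family of classes is minimally identifiable in one Gödel numbering exactly when it has one recursive bound for nearly minimal identification. The family need not be given effectively. Hence any two Gödel numberings have a common upper bound (Theorem 1, Corollary 1).

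2. One Gödel numbering lies above all Kolmogorov numberings. Its overhead in program length can be held below any given recursive, nondecreasing, unbounded function, up to two bits. In this numbering, every class learnable with a constant bound on mind changes is minimally identifiable. So is every **Ex**-identifiable class, after deletion of a set of density zero (Corollary 2).

3. If translations need only be limit recursive, one numbering lies above all Gödel numberings (Theorem 2).

4. The price is determined exactly. Let $h$ be recursive and nondecreasing, with $h(n)-n$ at least a fixed constant, and let $r$ be recursive and strictly increasing. A numbering with length bound $r$ can serve all classes learnable with length bound $h$ if and only if $r$ eventually dominates every iterate of $h$ (Theorems 1 and 3). Any $k$ classes, each learnable within $s$ bits of the minimum, are served by a Kolmogorov numbering. The worst-case overhead is $ks-O(k)$ bits (Theorem 4).

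5. Above every Kolmogorov numbering there are two Kolmogorov numberings with no Kolmogorov upper bound, and with no minimal upper bound among Gödel numberings (Theorem 5).

6. Two classes can each be finitely identifiable by minimal programs in a Kolmogorov numbering, while no Gödel numbering makes both even co-learnable by minimal programs (Theorem 6).

The difficulty in the first result is that learners for different classes must give the *same* answer on every function they share. A learner cannot tell in the limit which other learners succeed on its input. We solve this by observing the length of the shortest program consistent with the data. Call an increase of this length a *surprise* if no learner that has already converged allowed for it. Every successful learner can locate the last surprise, and we build a numbering in which the last surprise determines the minimal program. The lower bounds come from a fixed point theorem for program length (Lemma 4).

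The closest earlier work is by Freivalds. His surveys [Fre90, Fre91] treat minimal identification in Gödel and Kolmogorov numberings, and [Fre90] includes a criterion for minimal identifiability and lattice-theoretic properties of the ordering of Gödel numberings. We claim no novelty for that ordering or for the one-class case of Corollary 1. We know of no earlier proof of the results above, although we could not consult the full texts of these two surveys.

Lemma 1 is a form of the known technique of learning from an upper bound on program size [FW79, FBW98]. Corollary 2(b) builds on Chen's theorem that bounded mind changes permit nearly minimal identification [Che82]. The cancellation in Lemma 4 refines the one in [FJ95, Theorem 8].

## 2 Notation

For recursion theory, including the Limit Lemma, see [Soa87]. $N$ is the set of natural numbers, $\mathcal R$ the set of total recursive functions, and $\emptyset'$ the halting problem. Angle brackets denote a recursive bijective coding of tuples. We write $h^k$ for the $k$-th iterate of $h$, and "almost all" for "all but finitely many".

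The letters $\sigma,\tau,\delta$ denote finite sequences. The length of $\sigma$ is $|\sigma|$, and $\sigma v$ is $\sigma$ followed by the number $v$. Put $f[t]=(f(0),\ldots,f(t-1))$.

The *length* of a program $i$ is $\mathrm{len}(i)=\lfloor\log_2(i+1)\rfloor$. Thus $2^n$ programs have length $n$, and $2^n-1$ are shorter.

A *numbering* is a uniformly partial recursive sequence $\psi_0,\psi_1,\ldots$. A *translation* from $\eta$ to $\psi$ is a function $\pi$ with $\psi_{\pi(i)}=\eta_i$ for all $i$. We call $\psi$ a *Gödel numbering* if every numbering has a recursive translation to $\psi$. It is a *Kolmogorov numbering* if these translations can be chosen with $\mathrm{len}(\pi(i))\le\mathrm{len}(i)+O(1)$.

Fix an arbitrary Kolmogorov numbering $\varphi$. A numbering $\theta$ is *$r$-bounded* if some recursive translation $\pi$ from $\varphi$ to $\theta$ satisfies $\mathrm{len}(\pi(i))\le r(\mathrm{len}(i))$ for all $i$. Such a $\theta$ is a Gödel numbering. It is a Kolmogorov numbering if $r(x)-x$ is bounded.

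$\mathrm{MinProg}_\psi(f)$ is the least $\psi$-program for $f$. Let $K_\psi(f)$ be its length, and let $K=K_\varphi$. Let $K(\sigma)$ be the least length of a $\varphi$-program whose function extends $\sigma$. This is a limit recursive function of $\sigma$. For $f\in\mathcal R$, the sequence $K(f[t])$ is nondecreasing and eventually equals $K(f)$.

A predicate of functions and numbers is $\Pi_2$ (or $\Sigma_2$) if it is defined on $\mathcal R$ by a formula of that form with a function variable. For example, "$K(f)\le x$" is $\Pi_2$.

Given a numbering $\psi$ and a $\Pi_2$ predicate $P(i)$, we can *filter* $\psi_i$ by $P(i)$. To do so, write $P(i)$ as "$\Gamma_i$ is infinite" with $\Gamma_i$ uniformly r.e., and compute $\psi_i(x)$ only after $x$ elements of $\Gamma_i$ have appeared. The result is $\psi_i$ if $P(i)$ holds, and a finite function otherwise. Note that if $P(f,x)$ is $\Pi_2$, then "$\psi_i$ is total and $P(\psi_i,x)$" is a $\Pi_2$ predicate of $i$ and $x$.

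## 3 Learning Paradigms

A *machine* is a recursive map $\mathbf M$ from finite sequences to $N\cup\{?\}$. We write $\mathbf M(f)=v$ if $v\in N$ and $\mathbf M(f[t])=v$ for almost all $t$. Any assertion about $\mathbf M(f)$ includes the assertion that this limit exists.

### 3.1 Identification in the Limit

**Definition 1** [Gol67, CS83] $\mathcal C\in\mathbf{Ex}$ if some $\mathbf M$ satisfies $\varphi_{\mathbf M(f)}=f$ for all $f\in\mathcal C$. If $\mathbf M$ also changes its conjectured program at most $k$ times on each $f\in\mathcal C$, then $\mathcal C\in\mathbf{Ex}_k$.

**Definition 2** Let $F:\mathcal R\to N$. Then $\mathcal C\in\mathbf{Lim}(F)$ if some $\mathbf M$ satisfies $\mathbf M(f)=F(f)$ for all $f\in\mathcal C$.

### 3.2 Minimal Identification

**Definition 3** [Fre75, FJ95] Let $\psi$ be a numbering.

(a) $\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M)=\{f\in\mathcal R\mid \mathbf M(f)=\mathrm{MinProg}_\psi(f)\}$. The subclasses of these classes form $\mathbf{Min}_\psi\mathbf{Ex}$.

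(b) $\mathcal C\in\mathbf{Min}_\psi\mathbf{FIN}$ if some machine, on each $f\in\mathcal C$, outputs $\mathrm{MinProg}_\psi(f)$ and no other number.

(c) $\mathcal C\in\mathbf{Min}_\psi\mathbf{CoLearn}$ if some machine, on each $f\in\mathcal C$, outputs exactly the numbers other than $\mathrm{MinProg}_\psi(f)$.

We have $\mathbf{Min}_\psi\mathbf{FIN}\subseteq\mathbf{Min}_\psi\mathbf{CoLearn}\subseteq\mathbf{Min}_\psi\mathbf{Ex}$.

### 3.3 Nearly Minimal Identification

**Definition 4** Let $h$ be nondecreasing, with $h(x)\ge x$.

(a) $\mathcal C\in\mathbf{Mex}(h)$ if some $\mathbf M$ satisfies $\varphi_{\mathbf M(f)}=f$ and $\mathrm{len}(\mathbf M(f))\le h(K(f))$ for all $f\in\mathcal C$ [Fre75, Che82].

(b) $\mathbf M$ *$h$-estimates* $f$ if $K(f)\le\mathbf M(f)\le h(K(f))$. We write $\mathcal C\in\mathbf{Est}(h)$ if one machine $h$-estimates every $f\in\mathcal C$.

Clearly $\mathbf{Mex}(h)\subseteq\mathbf{Est}(h)$. We write $\mathbf{Mex}(x+s)$ when $h(x)=x+s$. The following facts are standard.

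**Proposition 1**

(a) *There is an r.e. sequence of machines $\mathbf M_0,\mathbf M_1,\ldots$ such that every machine has the same limits, and outputs the same sets of numbers, as some $\mathbf M_i$.*

(b) *Each of $\mathbf{Lim}(F)$, $\mathbf{Mex}(h)$ and $\mathbf{Est}(h)$ is closed under adding finitely many recursive functions to a class.*

(c) *For each Gödel numbering $\psi$ there is a recursive $h$ with $\mathbf{Min}_\psi\mathbf{Ex}\subseteq\mathbf{Mex}(h)$. If $\psi$ is a Kolmogorov numbering, one can take $h(x)=x+s$ for a constant $s$.*

PROOF. For (a), simulate all partial recursive learners with delays. For (b), output a stored answer as long as the data agree with one of the added functions. For (c), translate the final program to $\varphi$, and bound its length using the translations in both directions. ∎

## 4 Results

### 4.1 Constructing Numberings

**Lemma 1** *There is a numbering $\beta$ with the following property. If $f\in\mathcal R$ and $K(f)\le b$, then exactly one $j$ of length $b+1$ has $\beta_j=f$, and this $j$ can be found in the limit from $f$ and $b$.*

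*Consequently, for a constant $a_1$, one can find in the limit from such $f$ and $b$ a $\varphi$-program for $f$ of length at most $b+a_1$.*

PROOF. The tree $\{\sigma\mid K(\sigma)\le b\}$ is r.e. uniformly in $b$. Enumerate it without repetitions, parents before children. Assign to each node an *owner*, which is a number of length $b+1$. The root gets the least such number. The first enumerated child of a node inherits that node's owner. Any later child gets the least unused number.

At every moment the number of owners equals the number of leaves enumerated so far. Distinct leaves are extended by distinct programs of length at most $b$, so the $2^{b+1}$ available owners suffice. The nodes owned by $j$ form a chain. Let $\beta_j$ be their union.

If $K(f)\le b$, then $f$ is a path through the tree. The owners along $f$ are nondecreasing, so they are eventually equal to some $j$. Then $\beta_j=f$, and no other owner has infinitely many nodes on $f$. The owner of $f[t]$ converges to $j$. For the last assertion, translate $j$ to $\varphi$. ∎

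Call $\rho:\mathcal R\to N$ a *rank* if "$\rho(f)\le x$" is a $\Pi_2$ predicate. The next lemma reduces the design of numberings to the design of ranks.

**Lemma 2** *Let $\rho$ be a rank with $\rho(f)\le K(f)\le r(\rho(f))$ for all $f\in\mathcal R$.*

(a) *If $r$ is recursive and strictly increasing, there is an $(r+2)$-bounded numbering $\theta$ with $\mathbf{Min}_\theta\mathbf{Ex}=\mathbf{Lim}(\rho)$.*

(b) *If $r$ is limit recursive, there is a numbering $\theta$ with $\mathbf{Min}_\theta\mathbf{Ex}=\mathbf{Lim}(\rho)$ to which $\varphi$ has a limit recursive translation.*

PROOF. The *block* $B(x,b)$ is a finite list with two parts. The first part lists the $\beta_j$ with $\mathrm{len}(j)=b+1$, each filtered by "$\beta_j$ is total and $\rho(\beta_j)\le x$". The second part lists the $\varphi_i$ with $\mathrm{len}(i)=x$.

(a) Let $\theta$ list $B(0,r(0)),B(1,r(1)),\ldots$ in this order. Block $x$ has at most $3\cdot2^{r(x)}$ entries, so blocks $0,\ldots,x$ together have fewer than $6\cdot 2^{r(x)}$. Hence $\theta$ is $(r+2)$-bounded.

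Let $f\in\mathcal R$ and $x=\rho(f)$. No block $y<x$ contains $f$: the filter excludes it from the first part, and $y<K(f)$ excludes it from the second. By Lemma 1, the first part of block $x$ contains $f$ exactly once. That entry is $\mathrm{MinProg}_\theta(f)$, and it can be found in the limit from $f$ and $x$. Conversely, $\mathrm{MinProg}_\theta(f)$ effectively determines $x$. Thus $\mathbf{Min}_\theta\mathbf{Ex}=\mathbf{Lim}(\rho)$.

(b) Take a recursive list of blocks in which every $B(x,b)$ occurs infinitely often. Using $\emptyset'$, select occurrences of $B(0,r(0)),B(1,r(1)),\ldots$ at increasing positions. Being selected is $\emptyset'$-decidable. Obtain $\theta$ by filtering each entry of the list by the condition that its block is selected.

Unselected blocks now contain no total function, and the position of the $x$-th selected block is limit recursive in $x$. This gives the translation, and the argument of (a) applies to the selected blocks. ∎

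### 4.2 A Common Numbering

The next lemma makes all successful learners agree on one rank. The function $w$ limits how many learners are consulted at each program length.

**Lemma 3** *Let $h$ and $w$ be nondecreasing limit recursive functions with $h(x)\ge x$. Let $\mathbf E_0,\mathbf E_1,\ldots$ be an r.e. sequence of machines. There is a rank $\rho$ with the following properties.*

(a) *For $f\in\mathcal R$ and $x=\rho(f)$, we have $x\le K(f)$. Moreover, $K(f)\le h^k(x)$ whenever $w(h^k(x))\le k$.*

(b) *For each $i$, the class $\{f\in\mathcal R\mid \mathbf E_i\ h\text{-estimates } f\text{ and } i<w(K(f))\}$ is in $\mathbf{Lim}(\rho)$.*

PROOF. For $f\in\mathcal R$ put $y_t=K(f[t])$. Call $i$ *active at $t$* if

- $i<w(y_t)$,
- $\mathbf E_i(f[t'])$ is the same number for all $t'\ge t$, and
- this number is at most $h(y_t)$.

An index that is active at $t$ remains active afterwards. Call $t>0$ a *surprise* if

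$$y_t>y_{t-1}\quad\text{and}\quad y_t>\mathbf E_i(f)\ \text{ for every $i$ active at } t-1 .$$

Count $0$ as a surprise too. Being active and being a surprise are decidable in the limit, uniformly from $f$, $i$ and $t$.

Since $y_t$ converges, there is a last surprise $t_0$. Define $\rho(f)=y_{t_0}$. Then $\rho(f)\le x$ if and only if $y_t\le x$ at every surprise $t$. This condition is $\Pi_2$, so $\rho$ is a rank.

(a) Clearly $x=y_{t_0}\le K(f)$. Suppose that $w(h^k(x))\le k$ and $K(f)>h^k(x)$. For each $l\le k$, consider the least $t$ with $y_t>h^l(x)$. Then $t>t_0$ and $y_{t-1}\le h^l(x)<y_t$. Since $t$ is not a surprise, some $i_l$ active at $t-1$ has $\mathbf E_{i_l}(f)\ge y_t$. Therefore

$$h^l(x)<\mathbf E_{i_l}(f)\le h^{l+1}(x)\qquad\text{and}\qquad i_l<w(h^l(x))\le k .$$

The first pair of inequalities makes $i_0,\ldots,i_k$ distinct. They are all less than $k$, a contradiction.

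(b) Let $f$ belong to the class. Then $i$ is active at all large $t$. The least such $t$, say $t_1$, can be found in the limit. No $t>t_1$ is a surprise, since $y_t\le K(f)\le\mathbf E_i(f)$. So $t_0$ is the last surprise among $0,\ldots,t_1$. Both $t_0$ and $y_{t_0}$ can therefore be found in the limit. ∎

**Theorem 1** *Let $h$ be recursive and nondecreasing, with $h(x)>x$. Let $r$ be recursive and strictly increasing. Suppose that*

$$\text{for every } k,\quad h^k(x)\le r(x)\ \text{ for almost all } x. \tag{$*$}$$

*Then there is an $(r+2)$-bounded Gödel numbering $\theta$ with $\mathbf{Mex}(h)\subseteq\mathbf{Est}(h)\subseteq\mathbf{Min}_\theta\mathbf{Ex}$.*

PROOF. Put

$$k(x)=\max\{k\mid h^k(x)\le r(x)\},\qquad w(y)=\min\{k(x)\mid r(x)\ge y\}.$$

The function $k(x)$ is recursive, and it tends to infinity by $(*)$. Hence $w$ is limit recursive, nondecreasing and unbounded. Also $w(h^{k(x)}(x))\le k(x)$ for every $x$.

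Apply Lemma 3 to $\mathbf M_0,\mathbf M_1,\ldots$. The resulting rank satisfies $\rho(f)\le K(f)\le r(\rho(f))$. Let $\theta$ be given by Lemma 2(a).

Suppose $\mathbf M_i$ $h$-estimates every member of $\mathcal C$. Only finitely many $f\in\mathcal R$ have $w(K(f))\le i$. By Lemma 3(b) and Proposition 1(b), $\mathcal C\in\mathbf{Lim}(\rho)=\mathbf{Min}_\theta\mathbf{Ex}$. ∎

**Corollary 1** *For any family $\mathfrak F$ of classes of recursive functions, the following are equivalent.*

(a) *$\mathfrak F\subseteq\mathbf{Min}_\theta\mathbf{Ex}$ for some Gödel numbering $\theta$.*

(b) *$\mathfrak F\subseteq\mathbf{Mex}(h)$ for some recursive $h$.*

*In particular, any two Gödel numberings have a Gödel numbering as a common upper bound under $\preceq$.*

PROOF. Proposition 1(c) shows that (a) implies (b). For the converse, assume $h(x)>x$ and apply Theorem 1 with $r(x)=h^x(x)$. For two numberings, take the maximum of their bounds from Proposition 1(c). ∎

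There are at least $2^{n-O(1)}$ functions $f\in\mathcal R$ with $K(f)\le n$, as the constant functions show. So the exceptional set in part (c) below has density zero, measured in the Kolmogorov numbering $\varphi$.

**Corollary 2** *Let $g$ be recursive, nondecreasing and unbounded. There is an $(x+g(x)+2)$-bounded Gödel numbering $\theta$ with the following properties.*

(a) *$\psi\preceq\theta$ for every Kolmogorov numbering $\psi$.*

(b) *$\mathbf{Ex}_k\subseteq\mathbf{Min}_\theta\mathbf{Ex}$ for every $k$.*

(c) *Every $\mathcal C\in\mathbf{Ex}$ has a subclass $\mathcal C'\in\mathbf{Min}_\theta\mathbf{Ex}$ such that only $o(2^n)$ functions $f\in\mathcal C-\mathcal C'$ have $K(f)\le n$.*

PROOF. Let $r(x)=x+g(x)$. Let $x_y$ be the least $x$ with $y\le r(x)$, and put

$$h(y)=y+1+\Big\lfloor\sqrt{g(x_y)}\Big\rfloor .$$

Then $h(y)-y$ is nondecreasing and unbounded, and it is at most $1+\sqrt{g(x)}$ for $y\le r(x)$. So $h^k(x)\le r(x)$ as soon as $k(1+\sqrt{g(x)})\le g(x)$. Let $\theta$ be given by Theorem 1.

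(a) For each constant $s$ we have $y+s\le h(y)$ for almost all $y$. Now use Proposition 1(b) and (c).

(c) Let $\mathbf M$ **Ex**-identify $\mathcal C$. For $f\in\mathcal C$, let $t_f$ be the least point from which $\mathbf M$ is constant on $f$. Let $e(f)$ be the least $e$ such that

- $\varphi_e$ extends $f[t_f]$, and
- $\mathbf M(\varphi_e[t])=\mathbf M(f[t_f])$ for every $t\ge t_f$ for which $\varphi_e[t]$ is defined.

Given $f[t_f]$, these conditions are $\emptyset'$-decidable, and $\mathrm{MinProg}_\varphi(f)$ satisfies them. So $e(f)$ can be found in the limit, and $\mathrm{len}(e(f))\le K(f)$. The map $f\mapsto e(f)$ is injective on $\mathcal C$, since $e(f)=e(f')$ implies $\mathbf M(f)=\mathbf M(f')$.

Let $\mathcal C'=\{f\in\mathcal C\mid K(f)\le h(\mathrm{len}(e(f)))\}$. The machine that converges to $h(\mathrm{len}(e(f)))$ shows $\mathcal C'\in\mathbf{Est}(h)$. By injectivity, the number of $f\in\mathcal C-\mathcal C'$ with $K(f)\le n$ is at most the number of $e$ with $h(\mathrm{len}(e))<n$. This is $o(2^n)$, because $h(y)-y$ tends to infinity.

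(b) Suppose in addition that $\mathbf M$ makes at most $k$ mind changes on members of $\mathcal C$. For $j\le k$, let $\alpha_{(k+1)e+j}$ run the $(j+1)$-st distinct program that $\mathbf M$ outputs on the initial segments of $\varphi_e$, if there is one. Each $f\in\mathcal C$ equals $\alpha_{(k+1)e(f)+j}$ for some $j\le k$. Hence $K(f)\le\mathrm{len}(e(f))+O(1)$ on $\mathcal C$. So $e(f)$ is bounded on $\mathcal C-\mathcal C'$, and this class is finite. Apply Proposition 1(b). ∎

If $\varphi$ has a limit recursive translation to $\theta$, then every class in **Ex** can be identified by $\theta$-programs. Such numberings are studied as hypothesis spaces in [JS10]. One of them lies above all Gödel numberings.

**Theorem 2** *There is a numbering $\theta$, to which $\varphi$ has a limit recursive translation, such that $\psi\preceq\theta$ for every Gödel numbering $\psi$.*

PROOF. With $\max\emptyset=0$, put

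$$h(x)=x+1+\max\{\varphi_i(y)\mid i,y\le x\text{ and }\varphi_i(y)\text{ is defined}\}.$$

This function is nondecreasing and limit recursive, and it eventually dominates every recursive function. By Proposition 1, $\mathbf{Min}_\psi\mathbf{Ex}\subseteq\mathbf{Est}(h)$ for every Gödel numbering $\psi$.

Let $r(x)=h^x(x)$, and let $w(y)$ be the least $m$ with $y\le h^{2m}(0)$. Both are limit recursive, and $w$ is nondecreasing and unbounded. Since $x\le h^x(0)$, we have $w(h^x(x))\le x$. Now argue as in Theorem 1, using Lemma 2(b) in place of Lemma 2(a). ∎

### 4.3 The Price in Program Length

Our lower bounds rest on the following fixed point theorem. It produces a function whose minimal program length is, up to a constant, the rank of that same function. It is essential that the constant does not depend on the rank.

**Lemma 4** *There is a constant $a_2$, depending only on $\varphi$, with the following property. Let $\rho$ be a rank and $u$ a recursive function with $f(0)\le\rho(f)\le u(f(0))$ for all $f\in\mathcal R$. Then for almost all $x$ there is an $f\in\mathcal R$ with*

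$$f(0)=x\qquad\text{and}\qquad\rho(f)\le K(f)\le\rho(f)+a_2 .$$

PROOF. Every rank has a normal form

$$\rho(f)\le y\iff(\forall m)(\exists t)\,[(f[t],y,m)\in A]$$

with $A$ r.e. Regard each number $e$ as a code for an r.e. set $A$ and a partial recursive function $u$. We run one construction for each pair $(e,x)$ with $e<x$, dovetailing all of them.

The construction for $(e,x)$ starts only if $z=u(x)$ is defined and $z\ge x$. It maintains sequences

$$\tau_{x-1}\subseteq\tau_x\subseteq\cdots\subseteq\tau_z,$$

all initially equal to $(x,e)$. For a program $q$ with $\mathrm{len}(q)<z$, put $\lambda(q)=\max(\mathrm{len}(q),x-1)$. Initially no program is cancelled.

*Begin stage $s$*

1. Suppose some uncancelled $q$ with $\mathrm{len}(q)<z$ is such that $\varphi_q$ is seen, within $s$ steps, to extend $\tau_{\lambda(q)}d$ for some number $d$. Take the least such $q$, cancel it, and record $\delta_q=\tau_{\lambda(q)}d$. Choose $v$ greater than every entry of every sequence recorded so far. Replace each $\tau_y$ with $y\ge\lambda(q)$ by $\tau_{\lambda(q)}v$. We say that the levels $y>\lambda(q)$ *restart*.

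2. If there is no such $q$, append $0$ to $\tau_z$. Call a level $y$ with $x\le y<z$ *ready* if, for each $m\le|\tau_y|$, some $(\sigma,y,m)$ with $\sigma\subseteq\tau_z$ is enumerated into $A$ within $s$ steps. If some level is ready, take the least such $y$ and set $\tau_{y'}=\tau_z$ for all $y'\ge y$.

*End stage $s$*

We use these constructions to define one numbering $\alpha$. Between restarts of a level $y$, where $x\le y\le z$, the sequence $\tau_y$ only grows. To each such period, including the first, assign a new $\alpha$-program of length $y+1$. This program computes the union of the values of $\tau_y$ during the period. Unassigned programs compute the empty function.

There are enough programs for all constructions together. At most $y(y+1)/2\le2^y$ constructions have $x\le y$. A restart of level $y$ is caused by cancelling a program of length less than $y$. A program $q$ is cancelled at most once over all constructions, since $\varphi_q[2]$ determines the construction. So level $y$ has fewer than $2^{y+1}$ periods in total. Choose $a_2$ so that $\alpha$-programs of length $y+1$ translate into $\varphi$-programs of length at most $y+a_2$.

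Now let $e$ code the given $\rho$ and $u$, and let $x>e$. Step 1 is executed only finitely often. After its last execution, $\tau_z$ grows to a function $f$ that is eventually zero, and hence recursive, with $f(0)=x$. Let $n=\rho(f)$, so that $x\le n\le z$.

*The sequence $\tau_n$ grows without bound.* This is clear if $n=z$. Otherwise, if $\tau_n$ were bounded, level $n$ would be ready at all late stages. Then $\tau_n$ would be set to $\tau_z$ at each of them, a contradiction. So the last $\alpha$-program of level $n$ computes $f$, and $K(f)\le n+a_2$.

*For $x-1\le y<n$, the sequence $\tau_y$ is eventually constant.* Otherwise some level $y'\le y$ would be chosen infinitely often in step 2. Then $|\tau_{y'}|$ would tend to infinity, and readiness would give $\rho(f)\le y'<n$.

Finally, let $\mathrm{len}(q)<n$. We show that $\varphi_q\ne f$. We have $\lambda(q)<n$, so $\tau_{\lambda(q)}$ is eventually a fixed initial segment of $f$. If $q$ is never cancelled, then $\varphi_q\neq f$, since otherwise step 1 would apply at all late stages.

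If $q$ is cancelled, then $\tau_z$ is incompatible with $\delta_q\subseteq\varphi_q$ immediately afterwards. This remains true. Indeed, suppose $\tau_z$ is later replaced by $\tau v$ with $\tau\subseteq\tau_z$. Either $\tau$ already disagrees with $\delta_q$, or $\delta_q$ is longer than $\tau$ and the new value $v$ disagrees with it. So again $\varphi_q\ne f$. Hence $K(f)\ge n$. ∎

From now on let $a=\max(a_1,a_2,1)$. Given a recursive $G$ with $G(x)>x$ and a set $X\subseteq N$, define for $j\ge1$

$$\mathcal W_j=\{f\in\mathcal R\mid f(0)\in X\ \text{ and }\ G^{j-1}(f(0))\le K(f)\le G^j(f(0))+a\}.$$

Consecutive classes overlap, and minimal learners must agree on the overlaps. This forces a learner for $\mathcal W_1$ to succeed far outside $\mathcal W_1$.

**Lemma 5** *Let $\theta$ be a numbering and $k\ge 1$. Suppose $\mathcal W_j\subseteq\mathbf{Min}_\theta\mathbf{Ex}(\mathbf L_j)$ for $1\le j\le k$. Put $\mathcal S=\mathbf{Min}_\theta\mathbf{Ex}(\mathbf L_1)$.*

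(a) *Let $\mathcal Q_0,\ldots,\mathcal Q_{k-1}$ be $\Sigma_2$ classes, and let $\mathcal Q_k=\emptyset$. For almost all $x\in X$ there is an $f\in\mathcal S$ with $f(0)=x$ and $G^j(x)\le K(f)\le G^j(x)+a$, where $j$ is least with $f\notin\mathcal Q_j$.*

(b) *Suppose $K_\theta(f)\le r(K(f))$ for all $f\in\mathcal R$, where $r$ is recursive and nondecreasing. For almost all $x\in X$ there is an $f\in\mathcal R$ with $K_\theta(f)\le r(x+a)$ and $K(f)\ge G^k(x)$.*

PROOF. (a) For $j<k$ let

$$\mathcal Q'_j=\{f\in\mathcal Q_j\mid\mathbf L_1,\ldots,\mathbf L_{j+1}\text{ all converge on $f$ to the same number}\},$$

and let $\mathcal Q'_k=\emptyset$. These classes are $\Sigma_2$. Let $J(f)$ be the least $j$ with $f\notin\mathcal Q'_j$, and put $\rho(f)=G^{J(f)}(f(0))$. Then $\rho(f)\le y$ if and only if $f\notin\mathcal Q'_j$ for some $j\le k$ with $G^j(f(0))\le y$. So $\rho$ is a rank.

Apply Lemma 4 with $u=G^k$. Let $f$ be the function obtained for a large $x\in X$, and let $j=J(f)$. Then $f\in\mathcal W_{j+1}$, and also $f\in\mathcal W_j$ if $j\ge1$.

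If $j=0$, then $f\in\mathcal W_1\subseteq\mathcal S$. If $j\ge1$, then $f\in\mathcal Q'_{j-1}\cap\mathcal W_j$, so

$$\mathbf L_1(f)=\cdots=\mathbf L_j(f)=\mathrm{MinProg}_\theta(f).$$

In both cases $f\in\mathcal S$. If $j<k$, then also $\mathbf L_{j+1}(f)=\mathrm{MinProg}_\theta(f)$, so $f\notin\mathcal Q'_j$ implies $f\notin\mathcal Q_j$. For $j=k$ this is trivial. Since $f\in\mathcal Q_i$ for all $i<j$, the assertion follows.

(b) Let $\mathcal Q_0=\{f\mid\mathrm{len}(\mathbf L_1(f))\le r(f(0)+a)\}$, and let $\mathcal Q_j=\mathcal R$ for $0<j<k$. Take $f$ and $j$ from (a). If $j=0$, then $f\in\mathcal S$ and $K(f)\le x+a$ would give $f\in\mathcal Q_0$, a contradiction. So $j=k$ and $f\in\mathcal S\cap\mathcal Q_0$, which gives both inequalities. ∎

We can now show that condition $(*)$ in Theorem 1 is necessary.

**Theorem 3** *Let $h$ and $r$ be recursive and nondecreasing, with $h(x)\ge x+4a$. Suppose a numbering $\theta$ satisfies $\mathbf{Mex}(h)\subseteq\mathbf{Min}_\theta\mathbf{Ex}$ and $K_\theta(f)\le r(K(f))+O(1)$ on $\mathcal R$. Then $(*)$ holds.*

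PROOF. Take $X=N$ and $G(x)=h(x)-2a$. For $f\in\mathcal W_j$, Lemma 1 finds in the limit a $\varphi$-program for $f$ of length at most

$$G^j(f(0))+2a=h(G^{j-1}(f(0)))\le h(K(f)).$$

So every $\mathcal W_j$ is in $\mathbf{Mex}(h)$, and Lemma 5(b) applies to any number of these classes. Since $\varphi$ is a Kolmogorov numbering, $K(f)\le K_\theta(f)+O(1)$. Hence there is a constant $d$ such that, for every $m$,

$$G^m(x)\le r(x+a)+d\quad\text{for almost all }x .$$

Now $G$ is nondecreasing, $G(x)\ge x+2a$, and $G(G(x))\ge h(x)$. Therefore $G^{2k+1+d}(x)\ge h^k(x+a)+d$. Taking $m=2k+1+d$ gives $(*)$. ∎

By Theorem 3 and Corollary 1, the numbering of Theorem 2 cannot be a Gödel numbering. For finitely many classes, the same arguments give matching bounds within the Kolmogorov numberings.

**Theorem 4** *There is a constant $c$, depending only on $\varphi$, such that the following hold for all $k\ge1$ and all $s$.*

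(a) *Any $k$ classes in $\mathbf{Mex}(x+s)$ belong to $\mathbf{Min}_\theta\mathbf{Ex}$ for one $(x+ks+2)$-bounded numbering $\theta$. Hence finitely many classes, each minimally identifiable in some Kolmogorov numbering, are minimally identifiable in a common Kolmogorov numbering.*

(b) *If $s>c$, there are $k$ classes in $\mathbf{Mex}(x+s)$ with the following property. If all of them belong to $\mathbf{Min}_\theta\mathbf{Ex}$ and $K_\theta(f)\le K(f)+d$ on $\mathcal R$, where $d\in N$, then $d\ge k(s-c)$.*

PROOF. (a) Apply Lemma 3 with $h(x)=x+s$ and with $w$ constantly $k$. Let $\mathbf E_0,\ldots,\mathbf E_{k-1}$ be estimators for the given classes. Then apply Lemma 2(a) with $r(x)=x+ks$. The second assertion follows from Proposition 1(c).

(b) Define a numbering $\gamma$ as follows. For $y=\langle e,m\rangle$, the $\gamma$-programs of length $y$ include copies of all programs of length less than $y$ in the $e$-th numbering. Let $a_3$ bound the increase in length under a translation from $\gamma$ to $\varphi$. For every numbering $\theta$ there are then infinitely many $y$ such that, for all $f\in\mathcal R$,

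$$K_\theta(f)<y\ \text{ implies }\ K(f)\le y+a_3 .$$

Put $c=3a+a_3+1$. Take $X=N$ and $G(x)=x+s-2a$. As in Theorem 3, the classes $\mathcal W_1,\ldots,\mathcal W_k$ are in $\mathbf{Mex}(x+s)$.

Given $\theta$ and $d$, choose a large $x$ such that $y=x+a+d+1$ has the displayed property. Lemma 5(b) gives an $f$ with $K_\theta(f)<y$ and $K(f)\ge x+k(s-2a)$. So $k(s-2a)\le a+d+1+a_3$, which implies $d\ge k(s-c)$. ∎

### 4.4 Upper Bounds of Kolmogorov Numberings

Theorem 4(a) merges finitely many classes within the Kolmogorov numberings. It does not extend to merging two numberings.

**Theorem 5** *For every Kolmogorov numbering $\psi$ there are Kolmogorov numberings $\eta^0,\eta^1\succeq\psi$ with the following property. For every Gödel numbering $\theta\succeq\eta^0,\eta^1$ there is a Gödel numbering $\theta'$ such that*

(a) *$\mathbf{Min}_{\theta'}\mathbf{Ex}$ is properly contained in $\mathbf{Min}_\theta\mathbf{Ex}$, and*

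(b) *every Kolmogorov numbering below $\theta$ is also below $\theta'$.*

*Consequently $\eta^0$ and $\eta^1$ have no Kolmogorov upper bound, and no minimal upper bound among Gödel numberings.*

PROOF. Since $\varphi$ was arbitrary, we may assume $\varphi=\psi$. Put $\ell=a+1$. For $b\in\{0,1\}$, let $\rho_b(f)$ be the largest element of

$$\{0\}\cup\{m\ell\mid m\equiv b \pmod 2\}$$

that is at most $K(f)$. Then $\rho_b$ is a rank, and $\rho_b(f)\le K(f)\le\rho_b(f)+2\ell$. Lemma 2(a) gives a Kolmogorov numbering $\eta^b$ with $\mathbf{Min}_{\eta^b}\mathbf{Ex}=\mathbf{Lim}(\rho_b)$. Since $\rho_b(f)$ can be computed from $\mathrm{MinProg}_\varphi(f)$, we have $\psi\preceq\eta^b$.

Take $G(x)=x+\ell$, and let $X$ be the set of multiples of $2\ell$. If $f\in\mathcal W_j$ and $b\equiv j-1\pmod 2$, then $\rho_b(f)=f(0)+(j-1)\ell$. So each $\mathcal W_j$ is minimally identifiable in $\eta^0$ or in $\eta^1$.

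Let $\theta\succeq\eta^0,\eta^1$ be a Gödel numbering. Fix machines $\mathbf L_j$ with $\mathcal W_j\subseteq\mathbf{Min}_\theta\mathbf{Ex}(\mathbf L_j)$, and put $\mathcal S=\mathbf{Min}_\theta\mathbf{Ex}(\mathbf L_1)$. For $i=\langle m,s\rangle$ let

$$\mathcal D_i=\{f\in\mathcal R\mid K(f)\le\mathbf M_m(f)\le K(f)+s\}.$$

By Proposition 1, every class that is minimally identifiable in a Kolmogorov numbering is contained in some $\mathcal D_i$.

*Claim 1. For each $e$ and almost all $x\in X$, some $f\in\mathcal S-(\mathcal D_0\cup\cdots\cup\mathcal D_e)$ has $f(0)=x$.*

Let $s$ be the largest of the constants used in $\mathcal D_0,\ldots,\mathcal D_e$, and put $k=(e+1)(a+s+1)+1$. For $j<k$, let $\mathcal Q_j$ consist of those $f$ on which one of the machines for $\mathcal D_0,\ldots,\mathcal D_e$ converges to a number in

$$[\,G^j(f(0)),\ G^j(f(0))+a+s\,].$$

These classes are $\Sigma_2$. A number lies in at most $a+s+1$ of the intervals, so no $f$ lies in all of $\mathcal Q_0,\ldots,\mathcal Q_{k-1}$. Lemma 5(a) therefore gives $f\in\mathcal S$ and $j<k$ with $f(0)=x$, $f\notin\mathcal Q_j$ and $G^j(x)\le K(f)\le G^j(x)+a$. If $f$ belonged to some $\mathcal D_i$ with $i\le e$, it would belong to $\mathcal Q_j$. This proves Claim 1.

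Put $V=\{\mathrm{MinProg}_\theta(f)\mid f\in\mathcal S\}$ and $V_i=\{v\mid\theta_v\in\mathcal D_i\}$. Say that a set $Z$ is *$\emptyset'$-decidable on $Y$* if some partial $\emptyset'$-recursive function agrees on $Y$ with the characteristic function $\chi_Z$.

*Claim 2. There is a $\Sigma_2$ set $Z$ that is $\emptyset'$-decidable on each $V_i$ but not on $V$.*

Let $i=\langle m,s\rangle$. Say that a pair of numbers $(t,p)$ *settles* $v$ if $\theta_v[t]$ is defined and $\mathbf M_m(\theta_v[t'])=p$ whenever $t'\ge t$ and $\theta_v[t']$ is defined. This relation is $\emptyset'$-decidable. Then $V_i=A_i-B_i$, where

$$A_i=\{v\mid\text{some $(t,p)$ settles $v$ with } p\le K(\theta_v[t])+s\},$$

$$B_i=\{v\mid\theta_v\text{ is not total, or some $(t,p)$ settles $v$ with }p<K(\theta_v[t])\}.$$

These sets are uniformly r.e. in $\emptyset'$. Write $A_{i,n}$ and $B_{i,n}$ for the parts enumerated by stage $n$.

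Partition $X$ into uniformly recursive infinite sets $X_e$, and let $U_e=\{v\mid\theta_v(0)\in X_e\}$. The $U_e$ are disjoint and uniformly r.e. By Claim 1, the number

$$v_e=\min\big((V\cap U_e)-(V_0\cup\cdots\cup V_e)\big)$$

exists. The set $V$ is $\emptyset''$-recursive, so $v_e$ is $\emptyset''$-recursive in $e$. By the Limit Lemma, $v_e=\lim_n v_{e,n}$ for a $\emptyset'$-recursive array $v_{e,n}$.

Let $\Phi_0,\Phi_1,\ldots$ list the partial $\emptyset'$-recursive functions. Enumerate $Z$ with oracle $\emptyset'$ as follows. At stage $n$, each requirement $e\le n$ puts $v=v_{e,n}$ into $Z$ if

- $v\in U_e$,
- $v\notin A_{i,n}-B_{i,n}$ for all $i\le e$, and
- $\Phi_e(v)$ converges to $0$ within $n$ steps.

Only requirement $e$ can enumerate $v_e$, and the first two conditions hold for $v_e$ at all late stages. So $v_e\in Z$ if and only if $\Phi_e(v_e)=0$. Hence $Z$ is not $\emptyset'$-decidable on $V$.

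Now fix $i$. Given $v\in V_i$, find an $n$ with $v\in A_{i,n}$. Since $v\notin B_i$, no requirement $e\ge i$ enumerates $v$ after stage $n$. The requirements $e<i$ enumerate only finitely many numbers altogether, since each $v_{e,n}$ converges. So, with finitely many exceptions, $v\in Z$ if and only if $v$ has been enumerated by the end of stage $n$. This proves Claim 2.

Let $\theta'_{2v}$ be $\theta_v$ filtered by "$v\notin Z$", and let $\theta'_{2v+1}=\theta_v$. Then $\theta'$ is a Gödel numbering. For $f\in\mathcal R$ and $v=\mathrm{MinProg}_\theta(f)$,

$$\mathrm{MinProg}_{\theta'}(f)=2v+\chi_Z(v).$$

Thus $\theta'\preceq\theta$. Suppose $\mathcal C\in\mathbf{Min}_\theta\mathbf{Ex}$ and $\mathcal C\subseteq\mathcal D_i$. On $f\in\mathcal C$ we can find $v$ in the limit, and then $\chi_Z(v)$ by Claim 2. So $\mathcal C\in\mathbf{Min}_{\theta'}\mathbf{Ex}$. This proves (b).

Suppose $\mathcal S\subseteq\mathbf{Min}_{\theta'}\mathbf{Ex}(\mathbf M)$. For $v\in V$, the oracle $\emptyset'$ could find the limit of $\mathbf M$ on $\theta_v$. Its parity is $\chi_Z(v)$, contrary to Claim 2. This proves (a).

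Finally, (b) shows that $\theta'$ is again an upper bound of $\eta^0$ and $\eta^1$, so $\theta$ is not minimal. If $\theta$ were a Kolmogorov numbering, (b) would give $\theta\preceq\theta'$, contrary to (a). ∎

Together with Corollaries 1 and 2, this gives the following.

**Corollary 3** *Under $\preceq$, the Gödel numberings are directed but do not form an upper semilattice. The set of all Kolmogorov numberings has Gödel upper bounds, but no minimal one.*

### 4.5 Finite Identification and Co-learning

Lemma 3 relies on the learners' freedom to revise their answers. For the other two criteria of [FJ95], a common numbering need not exist.

**Theorem 6** *There are classes $\mathcal C_0,\mathcal C_1$ and Kolmogorov numberings $\psi^0,\psi^1$ with $\mathcal C_b\in\mathbf{Min}_{\psi^b}\mathbf{FIN}$ for $b=0,1$, such that no Gödel numbering $\theta$ has both $\mathcal C_0$ and $\mathcal C_1$ in $\mathbf{Min}_\theta\mathbf{CoLearn}$.*

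PROOF. We define a numbering $\alpha$ of total functions. Let $\alpha_{2e}=(e,0,0,\ldots)$, and write $\mathrm{len}(e)=\langle d,m_0,m_1\rangle$. Say that $e$ *splits by time $t$* if

- $\varphi_d(2e)$ and $\varphi_d(2e+1)$ converge within $t$ steps, with maximum $B$, and
- for some $v\le B$, each of $\mathbf M_{m_0}$ and $\mathbf M_{m_1}$ outputs all numbers in $\{0,\ldots,B\}-\{v\}$ on the initial segments of $\alpha_{2e}[t]$.

Let $\alpha_{2e+1}(0)=e$. For $t\ge1$, let $\alpha_{2e+1}(t)$ be $1$ if $e$ splits by time $t$, and $0$ otherwise.

Let $I$ be the set of $e$ such that no $i$ with $\mathrm{len}(i)<\mathrm{len}(e)$ has $\varphi_i(0)=e$. By counting, $I$ contains a number of every length. Put $\mathcal C_b=\{\alpha_{2e+b}\mid e\in I\}$.

For $n=0,1,\ldots$ in turn, let $\psi^b$ list first the $\alpha_{2e+b}$ with $\mathrm{len}(e)=n$, and then the $\varphi_i$ with $\mathrm{len}(i)=n$. This is a Kolmogorov numbering. For $e\in I$, no entry before the one assigned to $\alpha_{2e+b}$ has value $e$ at $0$. So the minimal $\psi^b$-program of $f\in\mathcal C_b$ can be computed from $f(0)$, and $\mathcal C_b\in\mathbf{Min}_{\psi^b}\mathbf{FIN}$.

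Suppose $\theta$ is a Gödel numbering and $\mathbf M_{m_b}$ co-learns the minimal $\theta$-programs of $\mathcal C_b$, for $b=0,1$. Let $\varphi_d$ be a translation from $\alpha$ to $\theta$, and choose $e\in I$ of length $\langle d,m_0,m_1\rangle$. The minimal $\theta$-programs of $\alpha_{2e}$ and $\alpha_{2e+1}$ are both at most $B$.

If $e$ never split, then $\alpha_{2e}=\alpha_{2e+1}$ would lie in both classes. Both machines would then omit exactly the same number $v\le B$, and $e$ would split after all. So $e$ splits. Let $t\ge1$ be least such that it splits by time $t$, and let $v$ be as in the definition.

Both functions extend $\alpha_{2e}[t]$, and on that segment each machine has excluded every program up to $B$ other than $v$. So $v$ is the minimal $\theta$-program of both functions. But they differ at $t$, a contradiction. ∎
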